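# The Exact Reliability Threshold for Wireless Utility Maximization under Independent Rician Fading: Hidden Convexity and NP-Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the maximization of utilities of link reliability in single-antenna interference networks with independent Rician fading. For each Rician factor $K$ we identify a critical level $\psi_c(K)$, the value of the Rician distribution function at its inflection point in log-log coordinates. The logarithmic reliability of a link is concave in the logarithmic powers wherever the reliability is at least the critical level of each interferer. This holds for any number of users, and no level can be lowered. The supremum $\psi^\star$ of these levels lies in $(0.15,1/e]$ and is numerically about $0.151$. It is the exact complexity threshold of weighted sum logarithmic reliability maximization with a common reliability floor, given a strictly feasible point. For floors at least $\psi^\star$, the problem is solvable to accuracy $\epsilon$ in time polynomial in the input size, the direct-link Rician factors and $\log(1/\epsilon)$. For every fixed smaller floor, including zero, it is NP-hard to approximate within some additive constant per user.**

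***Index Terms*—Network utility maximization, power control, outage probability, Rician fading, log-concavity, computational complexity.**

## I. INTRODUCTION

When transmit powers are chosen from channel statistics, a natural measure of link quality is the reliability, the probability that the Signal-to-Interference-plus-Noise Ratio (SINR) meets its target. Utilities of reliability are not concave in the powers. Their global optimization usually rests on the concavity of the logarithmic reliability in the logarithmic powers.

Under Rayleigh fading, this property follows from the product formula of Kandukuri and Boyd [1]. Zheng and Tan [2] took it as an assumption in their extension of Kelly's decomposition [3], verified it for Rayleigh fading, and studied the weighted sum logarithmic reliability maximization. Ng, Médard and Ozdaglar [4] proved it whenever the logarithms of the channel gains have a log-concave density. This covers Nakagami and log-normal fading.

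The Rician law, the standard model for line-of-sight channels, violates the condition in [4] as soon as the specular power exceeds the scattered power. Minimum-power allocations can still be found by iteration under general fading [5], but this does not address sums of reliability utilities. In recent work motivated by satellite networks, Tan and Chen [6] fitted log-log convex models to Rician outage constraints from data. The hardness results in [7], [8] concern rate maximization rather than reliability at fixed targets.

Two other lines of work are related. The (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [9] gives log-concavity under coordinate dilations for centered Gaussian measures and symmetric convex sets. It can fail without symmetry [10], [11]. The theory of eventual convexity shows that certain chance constraints become convex at high enough probability levels, e.g., [12], [13] for separable constraints. Here we determine the exact level for log-concavity in a noncentral, nonseparable problem, and we show that the computational complexity changes at that same level.

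Our contributions, all for independent Rician fading, are as follows.

- We bound the Hessian of the logarithmic reliability by a diagonal matrix with one scalar integral per interferer.
- We find the exact level $\psi_c(K)$ above which the logarithmic reliability is concave in every network. The worst case is a single interferer against a nonfading signal. In particular, outage constraints of at most $1-1/e\approx63\%$ are always convex in the logarithmic powers.
- We prove that $\psi^\star=\sup_K\psi_c(K)$ separates the reliability floors for which weighted sum logarithmic reliability maximization is tractable (given a strictly feasible point and polynomially bounded direct-link factors) from those for which it is NP-hard.

Sections II and III give the model and the problem. Section IV establishes the critical level and Section V the complexity threshold. Section VI gives numerical values and Section VII concludes. The proofs are in the Appendix.

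Vectors and matrices are in boldface, $\mathbf e_k$ is the $k$th unit vector, and $\tilde{\mathbf p}=\log\mathbf p$ componentwise. We write $\succeq$ for the positive semidefinite order and $u_+=\max\{u,0\}$. For a function of $r>0$, a dot denotes the operator $r\,d/dr$.

## II. SYSTEM MODEL

There are $L$ transmitter-receiver pairs with powers $\mathbf p>\mathbf 0$. Receiver $l$ has noise power $n_l>0$ and SINR target $\beta_l>0$. It receives power $G_{lj}R_{lj}p_j$ from transmitter $j$, where $G_{lj}\ge0$ and $G_{ll}>0$.

The $R_{lj}$ are independent Rician power gains with factors $K_{lj}\ge0$. A gain with factor $K$ is distributed as $|\sqrt K+X|^2$ with $X$ standard complex Gaussian. It has mean $1+K$, distribution function $F$ and density
$$f(r)=e^{-r-K}I_0(2\sqrt{Kr}),\tag{1}$$
where $I_0$ is the modified Bessel function. Rayleigh fading is the case $K=0$. The reliability of user $l$ is
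$$\Psi_l(\mathbf p)=\mathrm{Prob}\Big(G_{ll}R_{ll}p_l\ge\beta_l\Big(n_l+\sum_{j\ne l}G_{lj}R_{lj}p_j\Big)\Big).\tag{2}$$

## III. UTILITY MAXIMIZATION PROBLEM FORMULATION

Let $\mathcal P=\{\mathbf p>\mathbf 0:\mathbf A\mathbf p\le\bar{\mathbf p}\}$, where $\mathbf A$ is nonnegative with no zero column. Given reliability floors $\psi_l\in[0,1)$, we consider
$$\begin{array}{ll}\text{maximize}&\sum_{l}U_l(\Psi_l(\mathbf p))\\ \text{subject to}&\mathbf p\in\mathcal P,\quad\Psi_l(\mathbf p)\ge\psi_l,\quad l=1,\dots,L.\end{array}\tag{3}$$
As in [2], $U_l(e^s)$ is concave in $s$. We also assume that $U_l$ is differentiable with $U_l'>0$. The central case is
$$\begin{array}{ll}\text{maximize}&\sum_lw_l\log\Psi_l(\mathbf p)\\ \text{subject to}&\mathbf p\in\mathcal P,\quad\Psi_l(\mathbf p)\ge\psi_l,\quad l=1,\dots,L,\end{array}\tag{4}$$
with weights $w_l>0$. For Rayleigh fading and zero floors, (4) is the reliability problem of [2].

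## IV. THE CRITICAL RELIABILITY LEVEL

### A. Definition

For a Rician law with factor $K$, let
$$\alpha=\frac{rf}{F},\qquad\kappa=-\frac{\dot\alpha}{\alpha},\qquad\eta=\frac{\kappa}{1+\kappa}.\tag{5}$$
Thus $\alpha$ is the slope of $F$ in log-log coordinates, and $\log F$ is concave in $\log r$ where $\kappa\ge0$.

*Lemma 1:* We have $\kappa\ge-1/2$. If $K\le1$, then $\kappa>0$. If $K>1$, then $\kappa$ has a unique zero $r_*$, is negative before it and is positive after it. Moreover, $F(r_*)<1/e$.

We define
$$\psi_c(K)=\begin{cases}0,&K\le1,\\F(r_*),&K>1,\end{cases}\qquad\psi^\star=\sup_K\psi_c(K).\tag{6}$$

### B. Decomposition of the Hessian

Fix a link, and let $H$ be the survival function of its direct gain $R_{ll}$. Label the interferers with nonzero gain $1,\dots,n$. Then (2) takes the form
$$\Psi(\mathbf x)=\mathbb E\,H(Z),\qquad Z=a_0+\sum_{j=1}^na_jR_j,\qquad a_j=e^{x_j}.\tag{7}$$
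Here $\mathbf x$ is an affine function of $\tilde{\mathbf p}$, and $x_0=\log(\beta_ln_l/G_{ll})-\tilde p_l$. Let $f_j$ and $\eta_j$ be the functions in (1) and (5) for interferer $j$.

*Theorem 1:* For every $\mathbf x$,
$$-\Psi\,\nabla^2\log\Psi\succeq\mathrm{diag}(D_0,\dots,D_n),\tag{8}$$
where $D_0=\mathbb E[-H'(Z)a_0]>0$ and $D_j=\mathbb E[-H'(Z)a_jR_j\eta_j(R_j)]$ for $j\ge1$.

Let $h_j(r)=\mathbb E[H(Z)\mid R_j=r]$ be the reliability conditioned on the $j$th interferer. Then
$$\Psi=\int_0^\infty h_jf_j\,dr,\qquad D_j=\int_0^\infty(-h_j')\,rf_j\eta_j\,dr.\tag{9}$$
The rest of the network enters only through $h_j$, which is log-concave. The next result therefore determines the sign of $D_j$ for networks of any size.

*Theorem 2:* Let $h:[0,\infty)\to(0,1]$ be continuously differentiable, log-concave and strictly decreasing to zero. If $\int hf\,dr\ge\psi_c(K)$, then $\int(-h')\,rf\eta\,dr\ge0$.

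### C. Hidden Convexity

*Theorem 3:* Suppose that
$$\psi_l\ge\psi_c(K_{lj})\quad\text{for all }j\ne l\text{ with }G_{lj}>0.\tag{10}$$
Then $\{\tilde{\mathbf p}:\Psi_l(e^{\tilde{\mathbf p}})\ge\psi_l\}$ is convex, and $\log\Psi_l(e^{\tilde{\mathbf p}})$ is concave on it.

Conversely, let $K>1$ and $\psi<\psi_c(K)$. Then there is a link with one interferer, of factor $K$, whose logarithmic reliability fails to be concave on a segment along which the reliability exceeds $\psi$.

*Corollary 1:* If (10) holds for all $l$, then (3) is a convex problem in $\tilde{\mathbf p}$. It has at most one local maximum, which is then global. A feasible $\mathbf p$ solves (3) if and only if it solves (4) with the payments $w_l=\Psi_l(\mathbf p)U_l'(\Psi_l(\mathbf p))$.

*Remark 1:* Condition (10) does not involve the direct-link factor, the noise, the number of users or the sizes of the gains. Under (10), the least power that meets the floor of user $l$ is a log-log convex function of the other powers. It thus has the shape assumed in the fits of [6].

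## V. THE COMPLEXITY THRESHOLD

In this section, an instance of (4) consists of rational data together with a strictly feasible point. By this we mean a rational $\mathbf p^\circ\in\mathcal P$ and a rational $\epsilon_0>0$ such that $\Psi_l(\mathbf p^\circ)\ge\psi_l+\epsilon_0$ for all $l$.

*Theorem 4:* Suppose that all floors are positive and satisfy (10), as they do when $\psi_l\ge\psi^\star$. Then a feasible point of (4) within $\epsilon$ of the optimal value can be computed in time polynomial in the input size, $\max_lK_{ll}$ and $\log(1/\epsilon)$.

*Theorem 5:* For every rational $\psi\in[0,\psi^\star)$ there is an $\epsilon>0$ such that it is NP-hard to find a feasible point of (4), with all floors equal to $\psi$, within $\epsilon L$ of the optimal value. This holds with unit weights, the individual power constraints $p_l\le1$, and all channel parameters drawn from a finite set that depends only on $\psi$.

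*Remark 2:* The hardness comes from symmetry breaking. Below the critical level, two identical users that interfere with each other can do better with unequal powers than with equal ones. Such a pair has mirror-image optima and can store a Boolean variable. Taking $\psi=0$ shows that the reliability problem of [2] becomes NP-hard when Rayleigh fading is replaced by Rician fading.

## VI. NUMERICAL EXAMPLES

The critical level can be evaluated from the power series of $I_0$ and
$$F(r)=e^{-r-K}\sum_{m\ge1}\frac{r^m}{m!}\sum_{k<m}\frac{K^k}{k!}.$$

| $K$ | $\le1$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $r_*$ | – | 0.53 | 0.85 | 1.27 | 1.91 | 3.28 |
| $\psi_c(K)$ | 0 | 0.130 | 0.151 | 0.132 | 0.079 | 0.020 |

For $K=2$ and $r=0.846$, the series give $\kappa=-0.0003$ and $F=0.1503$ to four decimals. Together with Lemma 1, this shows that $0.15<\psi^\star\le1/e$. The evaluations indicate that the supremum is about $0.151$ and is attained near $K=2$. No proof uses that estimate.

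## VII. CONCLUSION

Under independent Rician fading, the logarithmic reliability is concave in the logarithmic powers above a level set by the inflection points of the interferers' distribution functions. The level is exact, and its supremum is the boundary between the tractable and the NP-hard floors in (4). Outage requirements used in practice lie well inside the convex regime. The equivalence between utility maximization and proportionally fair payments in [2] therefore holds for such line-of-sight networks, with no approximation of the fading law.

## APPENDIX

### A. Bessel Function Estimates

Define $\mu$ by $\dot f=(\mu-r)f$. For $K=0$ we have $\mu=0$. For $K>0$, Bessel's equation and the product formula for $I_0$ give
$$\dot\mu=Kr-\mu^2,\qquad\mu=\sum_{k\ge1}\frac{Kr}{Kr+z_k},\tag{11}$$
with constants $z_k>0$. Hence $\mu$ is strictly concave in $r$ and increases from $0$ to $\infty$. Also, $\sigma=\mu/r$ is convex and decreases from $K$ to $0$. Since $f'/f=\sigma-1$, the density $f$ is log-concave. Let
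$$b=2\dot\mu-\mu,\qquad g=\mu-\dot\mu,\qquad B=\mu b,\qquad E=B-g/2.$$
These depend on $(K,r)$ only through $Kr$. By (11),
$$\mu=2g+b,\quad\dot\mu^2=g^2+B,\quad\dot g=B,\quad\ddot\mu=\dot\mu-B,\quad\dot b=\dot\mu-2B.\tag{12}$$

*Lemma 2:* Let $K>0$.

1. $\mu/(1+4\mu)\le b\le2/5$, $E\le1/4$ and $\dot B>0$.
2. $B\ge g$ if $\mu\le1$; $E\ge1/7$ if $1\le\mu\le3$; and $E\ge1/8$ if $\mu\ge1$.

*Proof:* As a function of $\mu$, $b$ satisfies $b(0)=0$ and
$$\frac{db}{d\mu}=1-\frac{4\mu b}{\mu+b}.$$
The right side decreases in $b$, so subsolutions and supersolutions bound $b$ from below and above.

Substitution shows that $\mu/(1+4\mu)$ is a subsolution. The function equal to $\mu-5\mu^2/8$ on $[0,4/5]$ and to $2/5$ afterwards is a supersolution. The function $(\mu+1)/(4\mu+1)$ equals $2/5$ at $\mu=1$. It is a supersolution for $\mu\ge1$, because there $(2\mu-1)(4\mu+1)^2\ge3(4\mu^2+2\mu+1)$. Thus $b\le(\mu+1)/(4\mu+1)$ for all $\mu$, which is equivalent to $E\le1/4$.

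By (12), $\dot B=2\dot\mu^2-2\mu B$, which is positive near $r=0$. At a zero of $\dot B$ we would have $(\dot\mu/\mu)^2=b<4/9$, and so $\ddot B=2\dot\mu^2(2-3\dot\mu/\mu)>0$. Hence there is no first zero.

With $Q=1+\mu+\mu^2$, the function $\mu/Q$ is a subsolution on $[0,1]$, since
$$(1+Q)(Q^2-1+\mu^2)-4\mu Q^2=\mu^2(1-\mu)(2-\mu^3)\ge0.$$
This gives $b\ge\mu/(1+2\mu)$, that is $B\ge g$, on $[0,1]$. It also gives $E\ge1/6$ at $\mu=1$. Finally,
$$\dot E=\tfrac12b^2-\tfrac14b+E+\mu(\tfrac14-2E)\ge-\tfrac1{32}+E+\mu(\tfrac14-2E).$$
This is positive when $E=1/8$, and also when $E=1/7$ and $\mu\le3$. So $E$ cannot cross these levels downward in the stated ranges. ∎

### B. Proof of Lemma 1

Let $\omega=\mu-r$, $v=r-\dot\mu$ and $\tau=\dot\kappa$. Differentiation gives
$$\kappa=\alpha-1-\omega,\quad\dot\omega=-v,\quad\dot v=v+B,\quad\tau=v-\alpha\kappa,\quad g=(\alpha-1)(1+\kappa)+\tau.\tag{13}$$

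By Prékopa's theorem [14], marginals of log-concave functions are log-concave. So $F(\rho^2)$, the Gaussian measure of a disc of radius $\rho$, is log-concave in $\rho$. Its logarithmic derivative is $M(\rho)=2\alpha/\rho$, and $\rho M'=-(1+2\kappa)M$. Hence $\kappa\ge-1/2$.

By (13), $(F\kappa)'=Fv/r$, and $F\kappa$ vanishes at $0$. The function $v/r=1-d\mu/dr$ equals $1$ if $K=0$, and otherwise increases strictly from $1-K$ to $1$. This proves the sign statements.

From here on, let $K>1$, and let a subscript $*$ denote a value at $r_*$. We have shown that $c:=v_*=\tau_*$ is positive, and that $\alpha$ rises from $1$ to its global maximum $\alpha_*=1+\omega_*$.

Let $\Delta=(\kappa+\frac12)(\kappa+1)-\tau$. From (13), $\dot\tau=B+\alpha\kappa(1+\kappa)-(\alpha-1)\tau$. Substituting $B=E+g/2$ gives
$$\dot\Delta=\tfrac14-E+2(\kappa+\tfrac12)^3-(\alpha+2\kappa)\Delta\ge-(\alpha+2\kappa)\Delta.$$
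Since $\Delta\to1/2$ as $r\to0$, we conclude that
$$\tau<(\kappa+\tfrac12)(\kappa+1)\ \text{ for all }r,\qquad\text{and so}\qquad c<\tfrac12.\tag{14}$$

Now $\rho^2M''=4M\Delta>0$, so $M$ lies above its tangent at $\sqrt{r_*}$. With $\xi=\sqrt{r/r_*}$, this reads $M\ge M_*(2-\xi)$. Integration gives
$$\log\frac{F(r)}{F_*}\ge\alpha_*(\xi-1)(3-\xi),\qquad r\ge r_*.\tag{15}$$
Taking $\xi=2$ yields $F_*<1/e$. ∎

### C. Proof of Theorem 1

We average over one interferer at a time. Each step uses the second-derivative formula for marginals of Ball, Barthe and Naor [15], which we rederive, and then a Riccati identity for $\kappa$.

Let $Z_k$ be $Z$ with $R_j$ replaced by $1$ for $j>k$, and let $\Psi^k=\mathbb EH(Z_k)$. For $1\le j\le k$, let $D_j^k=\mathbb E[-H'(Z_k)a_jR_j\eta_j(R_j)]$. For the other $j$, let $D^k_j=-\partial_j\Psi^k\ge0$. We prove (8) for $\Psi^k$ and $D^k$ by induction on $k$.

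The function $\phi=-\log H$ is convex and increasing, because the direct gain has a log-concave density. So $-\nabla^2\log\Psi^0=\phi''\mathbf a\mathbf a^\top+\phi'\mathrm{diag}(\mathbf a)$, which settles $k=0$.

For the step to $k$, fix $\mathbf x$, a direction $\mathbf d$ and a compact interval $I$. Let $e^{-V(y)}$ be the density of $\log R_k$, and put
$$\Phi(s,y)=-\log\Psi^{k-1}(\mathbf x+s\mathbf d+y\mathbf e_k),\qquad\Psi_I(s)=\int_Ie^{-\Phi-V}dy.$$
We work at $s=0$. Primes denote $y$-derivatives, $\Theta=\Phi+V$, and $\langle\cdot\rangle$ is the mean under the density on $I$ proportional to $e^{-\Theta}$. Then
$$-\partial_s^2\log\Psi_I=\langle\Phi_{ss}\rangle-\mathrm{Var}(\Phi_s).$$

Let $u$ solve $u'-\Theta'u=\Phi_s-\langle\Phi_s\rangle$ and vanish at both ends of $I$. This is possible because the right side has mean zero. Integrating by parts in two ways gives
$$\mathrm{Var}(\Phi_s)=-\langle u\Phi_{sy}\rangle=\langle u'^2+\Theta''u^2\rangle.$$
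Therefore
$$-\partial_s^2\log\Psi_I=\langle\Phi_{ss}+2u\Phi_{sy}+u^2\Phi_{yy}\rangle+\langle u'^2+V''u^2\rangle.\tag{16}$$

By (13), $V'=\kappa-\alpha$ and $V''=v=\kappa'+\kappa^2-V'\kappa$. Using $\langle(\kappa u^2)'\rangle=\langle\Theta'\kappa u^2\rangle$, we obtain
$$\langle u'^2+V''u^2\rangle=\langle(u'-\kappa u)^2\rangle+\langle\Phi_y\kappa u^2\rangle.$$
Apply the induction hypothesis in the direction $\mathbf d+u\mathbf e_k$. It shows that the first integrand in (16) is at least
$$\sum_{j\ne k}d_j^2D_j^{k-1}/\Psi^{k-1}+\Phi_y(d_k+u)^2.$$
Here $\Phi_y=D_k^{k-1}/\Psi^{k-1}\ge0$. Since $1+\kappa>0$, we also have $(d_k+u)^2+\kappa u^2\ge\eta d_k^2$. Hence
$$-\Psi_I\,\partial_s^2\log\Psi_I\ge\int_I\Big(\sum_{j\ne k}d_j^2D_j^{k-1}+d_k^2\eta_k(e^y)D_k^{k-1}\Big)e^{-V}dy,$$
with $D^{k-1}$ evaluated at $\mathbf x+y\mathbf e_k$.

Now let $I$ increase to $\mathbb R$. The functions $H'$, $H''$ and $\eta$ are bounded, and the gains have finite second moments. By dominated convergence, $\Psi_I$ and its first two derivatives converge to those of $\Psi^k(\mathbf x+s\mathbf d)$, and the right side converges to $\sum_jd_j^2D_j^k$. ∎

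### D. Estimates at the Critical Point

*Lemma 3:* Let $K>1$ and $C(g)=\min\{2g/3,\ (2g+1)/(4g+4)\}$. Then $c\le C(g_*)$. Moreover, $\kappa(r)\ge c\,(r/r_*-1)$ for $r\ge r_*$.

*Proof:* In Steps 1 to 3, all functions are evaluated at $r=r_*$. Thus $g=\omega+c$, $\alpha=1+g-c$ and $r=\dot\mu+c$. The two branches of $C$ meet at $g=1/2$, and the first is the smaller one for $g<1/2$.

*Step 1: $g<1/2$.* Suppose that $c>2g/3$. Then $g>3\omega$ and $0<\omega<1/6$. Convexity of $\sigma$ gives $r\big(\sigma((1-s)r)-1\big)\ge\omega+gs$ for $0\le s<1$. Therefore
$$\frac1{1+\omega}=\int_0^1\frac{f((1-s)r)}{f(r)}ds\le\int_0^1e^{-\omega(s+3s^2/2)}ds\le1-\omega+\tfrac{23}{30}\omega^2.$$
The left side equals $1-\omega+\omega^2/(1+\omega)$, and $1/(1+\omega)>6/7>23/30$. This is a contradiction.

*Step 2: $g\ge1/2$.* We follow the critical point as $K$ grows. It moves smoothly, since $\dot\kappa=c>0$ there.

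At fixed $r$, we have $K\partial_Kf=(\mu-K)f$. Since $(\mu f)'=(K-\mu)f$, also $K\partial_KF=-\mu f$. At the critical point $\dot\alpha=0$ and $\alpha=1+\mu-r$, so (11) gives
$$\frac{d\alpha}{d\log K}=\alpha\Big(\mu-K+\frac{\mu\alpha}r\Big)=\frac{\alpha g}r.$$
Differentiating $\alpha=1+\mu-r$ then gives $d\log(Kr)/d\log K=W/(cr)$, where $W=r^2-\alpha g$. So wherever $W>0$, $g$ increases with $K$ and
$$\frac{dc}{dg}=1-\frac{c\alpha g}{BW}.\tag{17}$$

Consider the region $g\ge1/2$, $c\ge C(g)$. There $\mu\ge1$, so Lemma 2 gives $B\ge B_0:=g/2+1/8$. By (12), $\dot\mu\ge g+1/4$ and
$$W=B+2c\dot\mu+c^2+cg-g\ge W_0:=g(3c-\tfrac12)+c^2+\tfrac c2+\tfrac18>0.$$
For fixed $g$, both $\alpha$ and $c/W_0$ decrease in $c$. Hence (17) is at least $1-c\alpha g/(B_0W_0)$ evaluated at $c=C(g)=\frac12-\delta$, where $\delta=1/(4g+4)\le1/6$. At that value of $c$,
$$c\alpha=\tfrac g2+\delta-\delta^2,\qquad W_0=g-\tfrac18+\tfrac32\delta+\delta^2\le g+\tfrac14,$$
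$$B_0W_0-c\alpha g=\frac1{64\delta}-\frac9{64}+\frac{13\delta}{16}-\frac{11\delta^2}8.$$
Also $C'(g)B_0W_0=4\delta^2B_0W_0\le(1-3\delta)^2/8$. Subtracting this from the previous line leaves at least
$$\frac1{64\delta}+\frac{25\delta}{16}-\frac{5\delta^2}2-\frac{17}{64}\ge\frac1{64\delta}+\frac{55\delta}{48}-\frac{17}{64}\ge2\sqrt{\frac{55}{3072}}-\frac{17}{64}>0.$$
Thus $dc/dg>C'(g)$ in the region. The same formulas give $dc/dg\ge(1+o(1))/(8g)$ there as $g\to\infty$.

If $c>C(g)$ for some $K$, the critical point therefore stays in the region for all larger $K$. Then $r\ge g\ge1/2$, so $Kr\to\infty$ and $g\to\infty$. Hence $c\to\infty$, contradicting (14).

*Step 3: $B\ge c\alpha$.* The product $c\alpha=c(1+g-c)$ increases in $c\le1/2$, so it suffices to take $c=C(g)$. If $\mu\le1$, then $g\le1/2$ and $c\alpha\le\frac23g(1+g/3)\le g\le B$.

In general, $c\alpha-g/2$ equals $g/6+2g^2/9$ for $g\le1/2$ and $1/4-C(g)^2$ for $g\ge1/2$. It is always at most $5/36<1/7$. If $\mu>3$, then $g>1$ and it is at most $7/64<1/8$. So for $\mu\ge1$ it is at most $E$, by Lemma 2.

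*Step 4.* Let $t=r/r_*-1\ge0$. Since $(v/r)'=B/r^2$ and $B$ increases, $v\ge c(1+t)+B_*t$. By Step 3, $B_*\ge c\alpha_*\ge c\alpha$. Hence $Y=\kappa-ct$ satisfies
$$\dot Y=v-\alpha\kappa-c(1+t)\ge-\alpha Y.$$
As $Y(r_*)=0$, we get $Y\ge0$. ∎

### E. Proof of Theorem 2

If $K\le1$, then $\eta>0$ and there is nothing to prove. Let $K>1$ and $J=rf\eta$. Let $T$ be a random variable with survival function $h/h(0)$. Then $\mathbb EF(T)\ge F_*$, and we must show that $\mathbb EJ(T)\ge0$.

*Step 1: Normalization.* By continuity there is an $r_1\in(r_*,\infty]$ with $\mathbb E[F(T)\mid T\le r_1]=F_*$. Since $J\ge0$ beyond $r_*$, it suffices to treat $T$ conditioned on $T\le r_1$. Conditioning multiplies the hazard rate by the nondecreasing function $h/(h-h(r_1))$.

We may thus assume that $\mathbb EF(T)=F_*$, and that $T$ has survival function $h$ and nondecreasing hazard rate $\lambda=-h'/h$ on $[0,r_1)$. We prove the two inequalities
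$$J(r)\ge c\,(F(r)-F_*)\quad\text{for }r\le r_*,\tag{18}$$
$$\mathbb E[J(T);T>r_*]\ge c\int_{r_*}^{r_1}hf\,dr=c\,\mathbb E[F(T)-F_*;T>r_*].\tag{19}$$
Together they give $\mathbb EJ(T)\ge c(\mathbb EF(T)-F_*)=0$.

*Step 2: Proof of (18).* By (13), $J'/f=(v+\kappa^2\omega)/(1+\kappa)^2$. Since $J(r_*)=0$, it suffices to show that
$$\Gamma=v+\kappa^2\omega-c(1+\kappa)^2$$
is nonpositive on $(0,r_*]$. As $\Gamma(r_*)=0$, it is enough that $\dot\Gamma>0$ at every zero of $\Gamma$ in that interval.

At such a zero, let $\chi=-\kappa\in[0,1/2]$. We have $\omega=\alpha-1+\chi\ge0$ and
$$\tau=(1-\chi)\big(c(1-\chi)+\chi\omega+\chi\big)\ge\chi(1-\chi).$$
By (14), $2\tau\le(1-2\chi)(1-\chi)$, and so $\chi\le1/4$. Differentiating $\Gamma$ and eliminating $v$ by $\Gamma=0$ gives
$$\dot\Gamma=c(1-\chi)\big[(1-\chi)(1-\chi^2)-2\tau\big]+\mu b-\chi\omega\big[\chi(1-\chi^2)+2\tau\big].$$
The first bracket is nonnegative, $\mu>\omega$ and $b>0$. So we need only $b\ge b_0:=\chi(\chi+2\tau)$.

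Now $b_0\le\chi(1-2\chi+2\chi^2)\le\min\{5/32,\chi(1-\chi)\}$, and $g\ge\tau\ge\chi(1-\chi)$ by (13). If $b<b_0$, then $\mu=2g+b>3b$. Lemma 2 then gives $b>3b/(1+12b)$, so $b>1/6>b_0$. This is a contradiction.

*Step 3: Three bounds for $r_*<r<r_1$.* Put
$$t=r/r_*-1,\qquad\xi=\sqrt{1+t},\qquad y=1-1/\xi.$$
From here on, write $g=g_*$, $\bar c=C(g)$, $\bar\omega=g-\bar c$ and $\ell=(\bar\omega+2)/3$. Then $c\le\bar c<1/2$ and $\omega_*\ge\bar\omega\ge\bar c/2$.

First, Lemma 3 gives
$$J\ge cr_*f\,t(1+q),\qquad q(t)=\frac{(1-\bar c)t}{1+\bar ct}.\tag{20}$$

Second, let $N=-r_*f'/f=r_*(1-\sigma)$. Convexity of $\sigma$ gives $N\le gt-\bar\omega$. Since $b>0$, the function $\mu/\sqrt r$ increases, and so $N\le r_*-\mu_*/\xi$. Thus
$$N\le0\ \text{ for }t\le\tfrac13,\qquad N\le(2g+\tfrac25)y-\bar\omega\ \text{ for all }t\ge0.\tag{21}$$

Third, $h(s)\ge e^{-\lambda(r)s}$ for $s\le r$. Let $R$ have density $f$. Jensen's inequality gives
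$$F_*=\int hf\ge F(r)\exp\big(-\lambda(r)\,\mathbb E[R\mid R\le r]\big).$$
Since $\alpha\le\alpha_*$, we have $F(s)\ge F(r)(s/r)^{\alpha_*}$ for $s\le r$. Hence $\mathbb E[R\mid R\le r]\le r\alpha_*/(1+\alpha_*)$. By (15), $r\lambda\ge(1+\alpha_*)(\xi-1)(3-\xi)$. As $\lambda$ is nondecreasing,
$$r_*\lambda\ge\Lambda:=\begin{cases}(\bar\omega+2)\,y(2-3y),&y\le1/3,\\ \ell,&y\ge1/3.\end{cases}\tag{22}$$

*Step 4: Reduction of (19) to a pointwise inequality.* Define the continuous function
$$\zeta(t)=\begin{cases}t,&0\le t\le3,\\t(11-t)/8,&3\le t\le11,\\0,&t\ge11,\end{cases}$$
and let $J_1=cr_*f\zeta$. Then $0\le J_1\le J$ and $J_1(r_*)=0$. Integration by parts gives
$$\mathbb E[J(T);T>r_*]=\int_{r_*}^{r_1}h\,\big(J_1'+\lambda(J-J_1)\big)\,dr.$$
By (20) and (22), inequality (19) follows once we show that
$$\zeta'-N\zeta+\Lambda\big(t(1+q)-\zeta\big)\ge1.\tag{23}$$

We will use the estimate
$$\ell q(3)\ge\bar c+\tfrac15+\tfrac18+\tfrac19(g-\tfrac56)_+.\tag{24}$$
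For $g\le1/2$ we have $\bar c\le1/3$, so the left side is at least $2/3$ and the right side is at most $79/120$. For $g\ge1/2$, with $\delta=1/(4g+4)$,
$$\ell q(3)-\bar c-\tfrac{13}{40}=\frac{(g+\frac32+\delta)(2g+3)}{10g+7}+\delta-\tfrac{33}{40}\ge\frac{g+1}5+\frac{0.428}{g+1}-0.565.$$
By the arithmetic-geometric mean inequality, this is at least $0.585-0.565>0$. After subtracting $(g-\frac56)/9$, it is at least
$$\tfrac4{45}(g+1)+\frac{0.428}{g+1}-0.362\ge0.39-0.362>0.$$
This proves (24).

*Step 5: Verification of (23).* For $t\le3$, that is $y\le1/2$, inequality (23) reads $\Lambda q\ge N$. The ratio
$$\frac qy=\frac{(1-\bar c)\xi(\xi+1)}{1-\bar c+\bar c\xi^2}$$
increases on $1\le\xi\le2$, because $\bar c\le1/2$. We treat five ranges.

(a) *$y\le1/8$.* Here $t<1/3$, so $N\le0$.

(b) *$1/8\le y\le1/3$.* Here $q\ge2(1-\bar c)y$. Also $y^2(2-3y)\ge(12y-1)/27$, since the difference is nonincreasing and vanishes at $1/3$. So it suffices that
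$$\tfrac2{27}(1-\bar c)(\bar\omega+2)(12y-1)\ge(2g+\tfrac25)y-\bar\omega.$$
Both sides are affine in $y$, so we check the endpoints. At $y=1/8$, the left side is at least $2(1-\bar c)/27$ and the right side is at most $1/20-\bar c/8$.

At $y=1/3$, the claim is $\bar\omega(5-2\bar c)\ge10\bar c-14/5$. The left side is at least $4\bar\omega$. The claim follows because $10\bar c-4\bar\omega=14C(g)-4g$ has its maximum $8/3$ at $g=1/2$.

(c) *$1/3\le y\le1/2$.* Using the value of $q/y$ at $\xi=3/2$, it suffices that
$$\ell\,\frac{15(1-\bar c)}{4+5\bar c}\,y\ge(2g+\tfrac25)y-\bar\omega.$$
At $y=1/3$ this follows from (b). At $y=1/2$ the right side is $\bar c+1/5$. If $\bar c\le1/3$, the left side is at least $10/17>8/15$. If $\bar c\ge1/3$, then by (24) the left side is
$$\ell q(3)\frac{5(1+3\bar c)}{2(4+5\bar c)}\ge\tfrac{15}{17}\big(\bar c+\tfrac15+\tfrac18\big)\ge\bar c+\tfrac15.$$

(d) *$t=3+s$ with $0\le s\le8$.* Since $y$ is concave in $t$, (21) gives $N\le\bar c+\frac15+(g+\frac15)s/8$. Also $q\ge q(3)$ and $(1-\zeta')/t\le1/8+s/24$. By (24), the difference of the two sides of (23), divided by $t$, is at least
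$$\tfrac19(g-\tfrac56)_+-\frac{Xs}{24}+\frac{(g+\frac15)s^2}{64},\qquad X=2g-1-2\bar c.$$
This is nonnegative if $X\le0$. If $X>0$, then $\bar c\ge1/3$ and $X\le2(g-\frac56)$. The last two terms then sum to at least $-X^2/(36(g+\frac15))\ge-\frac19(g-\frac56)$.

(e) *$t\ge11$.* The left side of (23) is at least $11\ell>1$.

This proves (23), and with it the theorem. ∎

### F. Proof of Theorem 3 and Corollary 1

The function $H$ and the densities of the interferers are log-concave. By [14], so is each $h_j$ in (9), and it satisfies the other hypotheses of Theorem 2. Theorems 1 and 2 then give
$$-\nabla^2\log\Psi\succeq(D_0/\Psi)\,\mathbf e_0\mathbf e_0^\top\qquad\text{wherever }\Psi\ge\psi_l.\tag{25}$$

We next show that the superlevel set is convex. Take $\mathbf x$ and $\mathbf x'$ with $\psi':=\min\{\Psi(\mathbf x),\Psi(\mathbf x')\}>\psi_l$. Since $\Psi$ decreases in each coordinate, a path $\mathbf x(s)$ through their componentwise minimum joins them inside $\{\Psi\ge\psi'\}$.

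Consider the set of $s$ for which the segment $[\mathbf x,\mathbf x(s)]$ lies in $\{\Psi\ge\psi'\}$. It is nonempty and closed. It is also open. Indeed, nearby segments lie in $\{\Psi>\psi_l\}$, so $\log\Psi$ is concave on them by (25) and takes its minimum at an endpoint. Hence the set contains every $s$, and $\{\Psi>\psi_l\}$ is convex. By strict monotonicity, its closure is $\{\Psi\ge\psi_l\}$. As $\mathbf x$ is affine in $\tilde{\mathbf p}$, the first part of Theorem 3 follows.

For the converse, $\log F$ is strictly convex in $\log r$ on $(0,r_*)$. Choose rationals $r_0>0$ and $s\in(0,1)$ with $r_0/s<r_*$ and $F(r_0s)>\psi$. Then
$$F(r_0s)\,F(r_0/s)>F(r_0)^2.\tag{26}$$
Consider a link with target $1$ and noise $n_0$. Its direct channel has factor $K_0$ and gain $1/(1+K_0)$, and its one interferer has factor $K$ and gain $1/r_0$. Let $\Psi(p,p')$ be its reliability at own power $p$ and interfering power $p'$. Then
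$$\Psi(p,p')\to F(r_0p/p')\qquad\text{as }K_0\to\infty,\ n_0\to0.\tag{27}$$
For large $K_0$ and small $n_0$, midpoint concavity therefore fails on the logarithmic segment from $(s,1)$ to $(1/s,1)$. On that segment $\Psi\ge\Psi(s,1)>\psi$.

For Corollary 1, the constraint $\mathbf p\in\mathcal P$ is convex in $\tilde{\mathbf p}$, and each $U_l(\Psi_l)$ is concave on the feasible set. Along any nontrivial segment some $\tilde p_l$ varies. So does the variable $x_0$ of that link, and (25) makes the objective strictly concave. Finally, with the stated payments, the concave objectives of (3) and (4) have the same gradient at $\tilde{\mathbf p}$. They therefore have the same optimality condition there. ∎

### G. Proof of Theorem 4

*Evaluation.* The direct gain is a gamma variable of shape $1+M_1$, where $M_1$ is Poisson with mean $K_{ll}$. Hence $\Psi=\mathrm{Prob}(M_2\le M_1)$, where $M_2$ is independent of $M_1$ and is Poisson with random mean $Z$. Its generating function is
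$$\mathbb Ez^{M_2}=e^{-a_0(1-z)}\prod_{j=1}^n\frac1{1+a_j(1-z)}\exp\Big(-\frac{K_ja_j(1-z)}{1+a_j(1-z)}\Big).$$
By the Poisson tail bound for $M_1$, accuracy $\delta$ requires only the first $O(1+K_{ll}+\log(1/\delta))$ coefficients. These are computed in polynomial time by truncated power series arithmetic.

*Geometry.* Fix an integer $t_0\le\sum_lw_l\log\psi_l-1$ of polynomial bit size. By Theorem 3, the set
$$\mathcal K=\Big\{(\tilde{\mathbf p},t):e^{\tilde{\mathbf p}}\text{ is feasible},\ t_0\le t\le\sum_lw_l\log\Psi_l(e^{\tilde{\mathbf p}})\Big\}$$
is convex. It is bounded, since $\mathcal P$ bounds the powers above and Markov's inequality gives $p_l\ge\psi_l\beta_ln_l/(G_{ll}(1+K_{ll}))$.

From $f'/f\ge-1$ we get $-H'\le H$, and so $-zH'(z)\le zH(z)\le1+K_{ll}$. Thus $\Psi_l$ is $2(1+K_{ll})$-Lipschitz in $\tilde{\mathbf p}$ for the maximum norm. Scaling $\mathbf p^\circ$ down slightly then gives a center at which every constraint has positive slack. The slacks, and the radii of an inner and an outer ball, have polynomial bit size.

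The slacks are concave on $\mathcal K$. So a point at depth $\delta$ in $\mathcal K$ has slacks at least $\delta/\mathrm{diam}\,\mathcal K$ times those of the center. Approximate evaluation therefore gives a weak membership oracle for $\mathcal K$.

Weak linear optimization over a convex body, given a center, inner and outer radii and a weak membership oracle, takes oracle-polynomial time [16, Sec. 4.3]. We apply this to maximize $t$. Moving the output slightly toward the center and rounding gives an exactly feasible point. ∎

### H. Proof of Theorem 5

We use the following result [17]. There is a $\vartheta>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction at least $\vartheta$ of the clauses, even when each variable occurs in exactly five clauses. Let the formula have $n$ variables and $m=5n/3$ clauses. All targets and power limits below equal $1$, and all gains not mentioned are zero.

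*Variables.* Since $\psi_c$ is continuous for $K>1$, there is a rational $K$ with $\psi_c(K)>\psi$. Each variable has two users, one for each literal. They interfere with each other, and each has the channel in (27). Let
$$u(p,p')=\log\Psi(p,p')+\log\Psi(p',p).$$
By (26) and (27), we can fix rational $K_0$ and $n_0>0$ so that $u(1,s)>u(1,1)$ and both $(1,s)$ and $(\frac12,\frac12)$ satisfy the floors strictly.

Because of the noise, $u\to-\infty$ as either power tends to zero. So $u$ attains a maximum $u_{\max}$ over the feasible pairs. Scaling both powers up strictly improves both reliabilities, so every maximizer has a power equal to $1$. The pair $(1,1)$ is not a maximizer. By symmetry, $(1,s_0)$ and $(s_0,1)$ are maximizers for some $s_0<1$.

Let $\delta=(1-s_0)/4$. By compactness, there is a $\gamma>0$ such that $u\le u_{\max}-\gamma$ for every feasible pair with both powers at most $1-\delta$. Put $\gamma_0=\vartheta\min\{\gamma/5,\log2\}$.

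*Clauses.* Fix a rational $\theta\in(3-4\delta,3-3\delta)$. Each clause has one user, who interferes with nobody. Its direct channel has mean gain $1$, and it hears each of its three literal users with mean gain $1/\theta$. All four channels have factor $K_1$, and its noise is $n_1$. By Chebyshev's inequality, we can fix $K_1$ large and $n_1>0$ small so that its reliability is

- at least $e^{-\gamma_0/2}$, if it transmits at power $1$ and the three literal powers sum to at most $3-4\delta$;
- at most $1/2$, if the three literal powers sum to at least $3-3\delta$.

Since $e^{-\gamma_0/2}>1/2>\psi$, literal powers $1/2$ and clause powers $1$ form a strictly feasible point with a fixed margin.

*The gap.* Suppose that the formula is satisfiable. Give true literals power $s_0$ and all other users power $1$. The literal powers of each clause sum to at most $2+s_0=3-4\delta$. So the optimal value is at least $nu_{\max}-m\gamma_0/2$.

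Suppose instead that every assignment violates at least $\vartheta m$ clauses, and take any feasible $\mathbf p$. Call a variable *decided* if one of its literals has power above $1-\delta$, and declare one such literal false. Assign the remaining $k$ variables arbitrarily. At least $\vartheta m-5k$ violated clauses contain only decided variables, and each of them has reliability at most $1/2$. The objective is therefore at most
$$nu_{\max}-\gamma k-(\vartheta m-5k)_+\log2\le nu_{\max}-m\gamma_0.$$

As $L=2n+m=11m/5$, the two cases differ by at least $5\gamma_0L/22$. The objective can be evaluated as in Appendix G, and the constant $u_{\max}$ is needed only to fixed precision. A feasible point within $\gamma_0L/10$ of the optimum therefore distinguishes the two cases. ∎
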